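\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theor}{Theorem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathcal S^{p-1}}
\newcommand{\n}{^{(n)}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Ib}{\mathbf I_p}
\newcommand{\xb}{\mathbf x}
\newcommand{\hb}{\mathbf h}
\newcommand{\thetab}{{\boldsymbol\theta}}
\newcommand{\taub}{{\boldsymbol\tau}}
\newcommand{\Deltab}{{\boldsymbol\Delta}}
\newcommand{\Gammab}{{\boldsymbol\Gamma}}
\newcommand{\weak}{\stackrel{\mathcal D}{\to}}

\title{Local asymptotic normality for weak directional signals:\\
A short proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

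\begin{document}
\maketitle

\begin{abstract}
We consider rotationally symmetric distributions on the unit sphere whose concentration tends to zero with the sample size. Paindaveine and Verdebout proved that the resulting location experiments are locally asymptotically normal in each of three asymptotic regimes, and deduced optimality properties of the Watson test. We give a short, self-contained proof of their theorem, in which one expansion serves all regimes. The reflection that exchanges two modal locations writes the mean of the log-likelihood ratio as the integral of a product of two increments. The mean value theorem then yields both the linear and the quadratic term, with no second-order expansion and no contiguity argument. The angular function need not be monotone or have a second derivative. The same computation bounds the remainder for every sample size, uniformly in the dimension.
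\end{abstract}

\noindent\emph{MSC 2020 subject classifications:} Primary 62H11, 62F05; secondary 62B15.

\noindent\emph{Keywords and phrases:} Directional statistics, Jeffreys divergence, local asymptotic normality, rotational symmetry, weak identifiability.

\section{Introduction}\label{introsec}

Wind directions and arrival directions of cosmic rays are examples of data that live on the unit sphere $\Sp$ of $\R^p$. A standard model for such data has a density proportional to $\xb\mapsto f(\kappa\,\xb'\thetab)$, where $\thetab\in\Sp$ is the direction of the signal, $\kappa>0$ is its strength and $f$ is an angular function. As $\kappa$ decreases to zero, the distribution becomes uniform and $\thetab$ ceases to be identified. Asymptotics with fixed $\kappa$ may therefore describe weak signals poorly.

For a fixed distribution, local asymptotic normality (LAN) with respect to $\thetab$ was obtained by \citet{LSTV}. \citet{CPV} proved LAN with respect to $\kappa$ at the uniform distribution. \citet{PV17}, referred to below as PV, let $\kappa=\kappa_n$ tend to zero and distinguished three regimes, according to whether $\sqrt n\kappa_n$ diverges, has a positive limit or vanishes. Their main result, Theorem~5.1, is that the location model is LAN in each regime, with a rate, a central sequence and an information matrix that depend on the regime but not on $f$. (Our numbering follows the arXiv version of PV.) Their optimality statements for the test of \citet{Watson} rest on this theorem. Later work treats high dimensions, where LAN is obtained for $f=\exp$ \citep{PV20a}, and diverging concentrations \citep{PV20b}.

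The original proof, which is the only one we know of, handles the regimes separately. When $\sqrt n\kappa_n$ is bounded, it compares both hypotheses with the uniform distribution through results of \citet{CPV}, and returns to the hypothesis of interest by contiguity. When $\sqrt n\kappa_n\to\infty$, this comparison is unavailable. The log-likelihood ratio is then split into three terms, which are studied over several pages in Lemma~A.2 of PV by integrating in tangent-normal coordinates. Two of these terms involve $(\log f)''(0)$, and their contributions cancel.

We give a proof in which these terms never arise. Let $q$ and $\tilde q$ be the densities at two locations, with respect to the uniform distribution $\sigma$. A reflection exchanges the two locations, and hence the two densities, so that
\begin{equation}\label{idea}
\int q\log\frac{\tilde q}{q}\,d\sigma
=-\frac12\int(\log\tilde q-\log q)(\tilde q-q)\,d\sigma .
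\end{equation}
Close to uniformity, the mean value theorem shows that both factors on the right are equal to the same linear function of $\xb$, up to a small relative error. This gives the quadratic term of the LAN expansion. The same approximation of $\log\tilde q-\log q$, used in a variance, gives the linear term. The regimes enter only at the end, when the result is rewritten in the notation of PV. The one limit theorem we invoke is the central limit theorem for bounded random vectors.

The ingredients have a long history. The integral on the right of \eqref{idea} is the divergence of \citet{Jeffreys}, and \eqref{idea} expresses the elementary fact that the two Kullback--Leibler divergences between distributions exchanged by a symmetry are equal. Separate control of the mean and of the centred part of a log-likelihood is also standard; see \citet{Spokoiny} for a finite-sample theory. That one derivative can suffice for LAN is due to \citet{LeCam}, and \citet{Pollard} traced this to the fact that root densities have unit norm. The corresponding method, based on differentiability in quadratic mean \citep[Theorem~7.2]{vdV}, is the one used by \citet{LSTV} and the closest to ours. Its versions for triangular arrays \citep{Swensen,HAW} offer another route to the theorem of PV. That route applies a mean and variance computation to square roots of likelihood ratios. To return to the log-likelihood, it then needs a second-order expansion of the logarithm, a law of large numbers for the squared terms and a bound on the remainder. Identity \eqref{idea} lets us work with the log-likelihood itself and omit these three steps.

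Section~\ref{modelsec} describes the model. Section~\ref{LANsec} states the theorem, under weaker assumptions than in PV, and recalls its link with the Watson test. Section~\ref{finitesec} gives a finite-sample bound that comes out of the proof, and Section~\ref{summarysec} sums up. Complete proofs are in the appendix.

\section{Rotationally symmetric models close to uniformity}\label{modelsec}

Let $p\ge2$ and let $\sigma$ be the uniform probability measure on $\Sp$. It is invariant under orthogonal transformations and satisfies
\begin{equation}\label{moments}
\int\xb\,d\sigma(\xb)=\mathbf 0
\qquad\text{and}\qquad
\int\xb\xb'\,d\sigma(\xb)=\frac1p\,\Ib .
\end{equation}

PV work with the class $\mathcal F$ of monotone increasing functions $f:\R\to\R^+$ that are twice differentiable at $0$ and have $f(0)=f'(0)=1$. We use the class $\mathcal F_1$ of locally bounded Borel functions $f:\R\to[0,\infty)$ such that
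\[
f(0)=f'(0)=1,\qquad f'\text{ exists near $0$ and is continuous at $0$.}
\]
Then $\mathcal F\subset\mathcal F_1$. Indeed, a monotone function is Borel and locally bounded, and the existence of $f''(0)$ means that $f'$ is defined near $0$ and is differentiable, hence continuous, at $0$. The inclusion is strict, as $f(t)=\exp(t+|t|^{3/2})$ shows.

For $f\in\mathcal F_1$, $\kappa>0$ and $\thetab\in\Sp$, we write $\Prob\n_{\thetab,\kappa,f}$ for the joint law of independent observations $\Xb_{n1},\dots,\Xb_{nn}$ whose common density with respect to $\sigma$ is
\begin{equation}\label{density}
\xb\mapsto c\,f(\kappa\,\xb'\thetab),
\qquad\text{where}\quad
\frac1c=\int f(\kappa\,\xb'\thetab)\,d\sigma(\xb).
\end{equation}
By invariance of $\sigma$, the constant $c$ does not depend on $\thetab$. The sample average is $\bar\Xb_n:=n^{-1}\sum_{i=1}^n\Xb_{ni}$.

As in PV, a weak signal is described by a sequence of concentrations such that
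\begin{equation}\label{kappa}
\kappa_n=\sqrt p\,\eta_n\xi+o(\eta_n),
\end{equation}
where $\xi>0$ is a constant and $(\eta_n)$ is a positive sequence tending to zero.

\section{Local asymptotic normality}\label{LANsec}

The three regimes below carry the names given to them by PV, and $\weak$ stands for convergence in distribution.

\begin{Theor}\label{LAN}
Fix $p\ge2$, $f\in\mathcal F_1$ and $\thetab\in\Sp$, and let $(\kappa_n)$ satisfy \eqref{kappa}. Assume that one of the following cases holds, and define $\nu_n$, $\Deltab\n_{\thetab,\xi}$ and $\Gammab_{\thetab,\xi}$ accordingly.
\begin{itemize}
\item[(i)] Beyond contiguity, $\sqrt n\eta_n\to\infty$:
\[
\nu_n=\frac1{\sqrt n\eta_n},\qquad
\Deltab\n_{\thetab,\xi}=\xi\sqrt{np}\,(\Ib-\thetab\thetab')\bar\Xb_n,\qquad
\Gammab_{\thetab,\xi}=\xi^2(\Ib-\thetab\thetab').
\]
\item[(ii)] Under contiguity, $\sqrt n\eta_n\to1$:
\[
\nu_n=1,\qquad
\Deltab\n_{\thetab,\xi}=\xi\sqrt{np}\,\bar\Xb_n-\xi^2\thetab,\qquad
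\Gammab_{\thetab,\xi}=\xi^2\Ib .
\]
\item[(iii)] Under strict contiguity, $\sqrt n\eta_n\to0$:
\[
\nu_n=1,\qquad
\Deltab\n_{\thetab,\xi}=\mathbf 0,\qquad
\Gammab_{\thetab,\xi}=\mathbf 0 .
\]
\end{itemize}
Consider any bounded sequence $(\taub_n)$ in $\R^p$ for which every $\thetab_n:=\thetab+\nu_n\taub_n$ is a unit vector. Then, under $\Prob\n_{\thetab,\kappa_n,f}$ and as $n\to\infty$,
\[
\Lambda_n:=\log\frac{d\Prob\n_{\thetab_n,\kappa_n,f}}{d\Prob\n_{\thetab,\kappa_n,f}}
=\taub_n'\Deltab\n_{\thetab,\xi}-\frac12\taub_n'\Gammab_{\thetab,\xi}\taub_n+o_{\Prob}(1)
\qquad\text{and}\qquad
\Deltab\n_{\thetab,\xi}\weak\mathcal N_p(\mathbf 0,\Gammab_{\thetab,\xi}).
\]
\end{Theor}

Theorem~5.1 of PV is the case where $f\in\mathcal F$ and $(\taub_n)$ does not tend to zero. We obtain the three regimes from a single formula. Put
\begin{equation}\label{hZ}
\hb_n:=\sqrt{n/p}\,\kappa_n(\thetab_n-\thetab)
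\qquad\text{and}\qquad
\Zb_n:=\sqrt{np}\,\big(\bar\Xb_n-\E[\Xb_{n1}]\big),
\end{equation}
where, here and below, expectations are under $\Prob\n_{\thetab,\kappa_n,f}$. By \eqref{kappa},
\begin{equation}\label{htau}
\hb_n=(\xi+o(1))\sqrt n\,\eta_n\nu_n\taub_n ,
\end{equation}
so that $(\hb_n)$ is bounded in every regime. Using only this boundedness and $\kappa_n\to0$, we show in the appendix that
\begin{equation}\label{master}
\Lambda_n=\hb_n'\Zb_n-\frac12\|\hb_n\|^2+o_{\Prob}(1)
\qquad\text{and}\qquad
\Zb_n\weak\mathcal N_p(\mathbf 0,\Ib).
\end{equation}
The regimes differ in the set over which $\hb_n$ ranges. This set is a sphere through the origin with radius $\sqrt{n/p}\,\kappa_n$. It flattens to the hyperplane orthogonal to $\thetab$ in case~(i), tends to a sphere of radius $\xi$ in case~(ii), and shrinks to a point in case~(iii).

The Watson statistic for the hypothesis that the location equals $\thetab$ is
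\[
W_n:=\frac{n(p-1)\,\bar\Xb_n'(\Ib-\thetab\thetab')\bar\Xb_n}{1-n^{-1}\sum_{i=1}^n(\Xb_{ni}'\thetab)^2}.
\]
Its denominator has variance at most $1/n$, and has mean $1-1/p+o(1)$ because the density \eqref{density} tends to one uniformly. In cases (i) and (ii), therefore,
\[
W_n=\xi^{-2}\big\|(\Ib-\thetab\thetab')\Deltab\n_{\thetab,\xi}\big\|^2+o_{\Prob}(1)
\]
under $\Prob\n_{\thetab,\kappa_n,f}$. Section~5 of PV derives the optimality properties of the Watson test from this relation and the LAN property. Both thus hold for every $f\in\mathcal F_1$.

\section{Finite-sample accuracy}\label{finitesec}

The expansion in \eqref{master} can be made quantitative, although this is not needed for Theorem~\ref{LAN}. When $f$ is positive and differentiable on $[-\kappa,\kappa]$, let
\[
\varepsilon_f(\kappa):=\sup_{s,t\in[-\kappa,\kappa]}\Big|\frac{f'(s)}{f(t)}-1\Big| .
\]
As $\kappa\to0$, this quantity is $o(1)$ for $f\in\mathcal F_1$ and $O(\kappa)$ for $f\in\mathcal F$.

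\begin{Theor}\label{finite}
Let $n\ge1$, $p\ge2$ and $\thetab,\thetab_n\in\Sp$ be arbitrary. Let $f\in\mathcal F_1$ and $\kappa_n\in(0,1/2]$ be such that $f$ is positive and differentiable on $[-\kappa_n,\kappa_n]$, with $\varepsilon_f(\kappa_n)\le1$. Then, with $\Lambda_n$ as above and $\hb_n$, $\Zb_n$ as in \eqref{hZ},
\[
\E\Big[\Big(\Lambda_n-\hb_n'\Zb_n+\frac12\|\hb_n\|^2\Big)^2\Big]
\le3\,\varepsilon_f(\kappa_n)^2\big(\|\hb_n\|^2+\|\hb_n\|^4\big).
\]
\end{Theor}

Under the assumptions of PV, the remainder in \eqref{master} thus has $L^2$ norm $O(\eta_n)$. The bound involves $n$ and $p$ only through $\kappa_n$ and $\|\hb_n\|$. Hence the expansion of $\Lambda_n$ in \eqref{master} remains valid when $p$ varies with $n$, provided that $\kappa_n\to0$ and $\|\hb_n\|$ stays bounded.

\section{Summary}\label{summarysec}

The LAN theorem of PV follows from one mean, one variance and the central limit theorem for the sample average. A reflection reduces the mean to first-order increments, which explains why $f''(0)$ does not appear in the result and need not exist. The three regimes correspond to the three limiting shapes of the local parameter set in the single expansion \eqref{master}, whose remainder admits an explicit bound.

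\appendix
\section{Proofs}\label{proofs}

We use the following special case of the Lindeberg--Feller theorem \citep[Proposition~2.27]{vdV}. Suppose that, for each $n$, the vectors $\Yb_{n1},\dots,\Yb_{nn}$ in $\R^p$ are independent and identically distributed, that they are bounded by a constant not depending on $n$, and that their covariance matrix converges to $\boldsymbol\Sigma$. Then $n^{-1/2}\sum_{i=1}^n(\Yb_{ni}-\E[\Yb_{n1}])\weak\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$.

\medskip
\noindent{\sc Proof of Theorem~\ref{LAN}.}
Let $q_n(\xb)=c_nf(\kappa_n\xb'\thetab)$ and $\tilde q_n(\xb)=c_nf(\kappa_n\xb'\thetab_n)$ be the densities \eqref{density} at $\thetab$ and $\thetab_n$. Take $n$ so large that $f$ is positive and differentiable on $[-\kappa_n,\kappa_n]$. Both $f$ and $f'$ are $1+o(1)$ uniformly on this interval. Hence $c_n\to1$ and $q_n\to1$ uniformly on $\Sp$, and the mean value theorem gives
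\begin{equation}\label{mvt}
\begin{aligned}
\log f(s)-\log f(t)&=(1+o(1))(s-t),\\
c_nf(s)-c_nf(t)&=(1+o(1))(s-t),
\end{aligned}
\end{equation}
uniformly in $s,t\in[-\kappa_n,\kappa_n]$.

\medskip
\emph{(The log-likelihood ratio).}
We have $\Lambda_n=\sum_{i=1}^n\ell_n(\Xb_{ni})$, where $\ell_n:=\log(\tilde q_n/q_n)$. Let
\[
g_n(\xb):=\kappa_n\xb'(\thetab_n-\thetab)=\sqrt{p/n}\,\hb_n'\xb ,
\]
so that $n\int g_n^2\,d\sigma=\|\hb_n\|^2$ by \eqref{moments}. Taking $s=\kappa_n\xb'\thetab_n$ and $t=\kappa_n\xb'\thetab$ in \eqref{mvt} yields
\begin{equation}\label{lin}
\ell_n=(1+o(1))\,g_n
\qquad\text{and}\qquad
\tilde q_n-q_n=(1+o(1))\,g_n,
\end{equation}
uniformly on $\Sp$.

Since $\|\thetab_n\|=\|\thetab\|$, the reflection in the hyperplane $(\thetab_n-\thetab)^\perp$ exchanges $\thetab$ and $\thetab_n$ (if they coincide, use the identity map). It preserves $\sigma$, exchanges $q_n$ and $\tilde q_n$, and changes the sign of $\ell_n$. Thus $\int\ell_nq_n\,d\sigma=-\int\ell_n\tilde q_n\,d\sigma$, and \eqref{lin} gives
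\begin{equation}\label{mean}
\E[\Lambda_n]=n\int\ell_nq_n\,d\sigma
=-\frac n2\int\ell_n(\tilde q_n-q_n)\,d\sigma
=-\frac12(1+o(1))\|\hb_n\|^2 .
\end{equation}
Moreover, $\hb_n'\Zb_n$ is $\sum_{i=1}^ng_n(\Xb_{ni})$ minus its expectation. By independence and \eqref{lin},
\begin{equation}\label{var}
{\rm Var}[\Lambda_n-\hb_n'\Zb_n]
\le n\int(\ell_n-g_n)^2q_n\,d\sigma
=o(1)\,\|\hb_n\|^2 .
\end{equation}
As $(\hb_n)$ is bounded by \eqref{htau}, the mean and the variance of $\Lambda_n-\hb_n'\Zb_n+\frac12\|\hb_n\|^2$ tend to zero. This proves the first half of \eqref{master}.

\medskip
\emph{(The sample average).}
Since $q_n\to1$ uniformly, \eqref{moments} shows that the covariance matrix of the bounded vector $\sqrt p\,\Xb_{n1}$ tends to $\Ib$. The central limit theorem gives the second half of \eqref{master}.

The orthogonal matrix $2\thetab\thetab'-\Ib$ fixes $\thetab$, so it preserves the law of $\Xb_{n1}$. Hence $\E[\Xb_{n1}]=e_n\thetab$ with $e_n:=\E[\Xb_{n1}'\thetab]$. By \eqref{moments} and \eqref{mvt},
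\begin{equation}\label{en}
e_n=\int\xb'\thetab\,\big\{c_nf(\kappa_n\xb'\thetab)-c_nf(0)\big\}\,d\sigma(\xb)
=(1+o(1))\frac{\kappa_n}p .
\end{equation}

\medskip
\emph{(The three regimes).}
Let $\Ab$ be $\xi(\Ib-\thetab\thetab')$, $\xi\Ib$ or $\mathbf 0$ in cases (i), (ii) or (iii), respectively. Then $\Ab$ is symmetric and $\Ab^2=\Gammab_{\thetab,\xi}$. The theorem follows from \eqref{master} and Slutsky's lemma once we check that
\[
\hb_n=\Ab\taub_n+o(1)
\qquad\text{and}\qquad
\Deltab\n_{\thetab,\xi}=\Ab\Zb_n+o(1).
\]

In case (i), \eqref{htau} gives $\hb_n=\xi\taub_n+o(1)$, and $\|\thetab+\nu_n\taub_n\|=1$ forces $\thetab'\taub_n=-\nu_n\|\taub_n\|^2/2=o(1)$. This is the first relation. The second holds without remainder, because $\Ab\,\E[\Xb_{n1}]=e_n\Ab\thetab=\mathbf 0$.

In case (ii), the first relation follows from \eqref{htau}. For the second, $\Deltab\n_{\thetab,\xi}-\xi\Zb_n=\xi(\sqrt{np}\,e_n-\xi)\thetab$, which tends to zero by \eqref{en} and \eqref{kappa}.

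In case (iii), \eqref{htau} gives $\hb_n=o(1)$, and the second relation is trivial.
\hfill$\square$

\bigskip
\noindent{\sc Proof of Theorem~\ref{finite}.}
Keep the notation of the previous proof and write $\varepsilon=\varepsilon_f(\kappa_n)$. The number $1/c_n$ is an average of values of the continuous function $f$ on $[-\kappa_n,\kappa_n]$, so it equals $f(t_0)$ for some $t_0$ in this interval. The two factors written $1+o(1)$ in \eqref{mvt} are of the form $f'(u)/f(u)$ and $f'(v)/f(t_0)$ with $|u|,|v|\le\kappa_n$. They therefore lie in $[1-\varepsilon,1+\varepsilon]$, and their product is within $3\varepsilon$ of one. Taking $t=t_0$ in the second line of \eqref{mvt} also gives $q_n\le1+2\kappa_n(1+\varepsilon)\le3$. Consequently, \eqref{mean} and \eqref{var} become
\[
\Big|\E[\Lambda_n]+\frac12\|\hb_n\|^2\Big|\le\frac32\,\varepsilon\|\hb_n\|^2
\qquad\text{and}\qquad
{\rm Var}[\Lambda_n-\hb_n'\Zb_n]\le3\varepsilon^2\|\hb_n\|^2 .
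\]
Since $\E[\Zb_n]=\mathbf 0$, adding the square of the first bound to the second gives the result.
\hfill$\square$

\end{document}
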